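\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ft}[1]{\widehat{1}_{#1}}
\newcommand{\lo}{\underline{\varepsilon}_d}
\newcommand{\hi}{\overline{\varepsilon}_d}

\begin{document}
\title{Worst-case error of the grid approximation to the normalized Laplacian spectrum of random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we ask how far apart the limiting eigenvalue distributions of the regularized normalized Laplacians of a random geometric graph and of the corresponding grid graph can be, in the thermodynamic regime with a large average degree $\gamma$. When the two graphs have the same degree, Hamidouche, Cottatellucci and Avrachenkov bound the L\'evy distance $L$ between these distributions by $L^3\le 8/\gamma$. We prove that, in each fixed dimension $d\ge3$, the largest value of $L^3$ over the $\ell_p$ distances has order exactly $\gamma^{-1-1/d}$. This is also the best rate that is valid for every fixed norm, and an explicit norm attains it when $d=5,8,11,\dots$ For $d=2$, the same rate is optimal up to logarithmic factors. Over all norms that give the two graphs the same degree, the worst case has order $\gamma^{-1-2/(3d+1)}$ for each fixed $d\ge2$. If the dimension may also grow, then the order $1/\gamma$ is optimal: as $\gamma\to\infty$, the constant $8$ can be lowered to $1+o(1)$, but not below $1/16$.
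\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{convenient} way to estimate the spectrum of a spatial network is to move its nodes to a grid, where the eigenvalues are explicit. We show that the accuracy of this method is limited by the shape of the connection region, and we determine the worst case.

A random geometric graph (RGG) has a set $\mathcal X_n$ of $n=N^d$ independent uniform nodes $x_1,\dots,x_n$ on a $d$-dimensional torus, which we scale to be $\R^d/N\Z^d$. Two distinct nodes are adjacent when $x_i-x_j\in K$, where $K=RB$ and $B$ is the closed unit ball of a norm. The deterministic geometric graph (DGG) is obtained by applying the same rule to the grid $\mathcal D_n=\Z^d/N\Z^d$. We work in the thermodynamic regime \cite{penrose}, where $K$ stays fixed as $n\to\infty$. The limiting average degree of the RGG is the volume $\gamma=|K|$. The degree of the DGG is the even integer $\gamma'=\#S-1$, where $S=K\cap\Z^d$.

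In \cite{rai}, the author compares the two spectra by matching the random nodes to the grid. That argument needs a degree that grows with $n$. In \cite{bordenave}, the author shows that the adjacency matrix of the RGG has a limiting eigenvalue distribution (LED) in the thermodynamic regime, and relates its moments for large $\gamma$ to a Fourier transform. The closest work is \cite{source}. Its Theorem~2 states that, for $d\ge1$ and $\gamma\ge2d$, the L\'evy distance $L$ between the spectral distributions of the two regularized normalized Laplacians asymptotically satisfies
\begin{equation}\label{eq:source}
L^3\le \frac{8\gamma}{(\gamma'+\alpha)^2},
\end{equation}
where $\alpha$ is the regularization parameter. The long version \cite{long}, as quoted in \cite[Lemma 2]{dimension}, gives the bound $\max\{4\gamma'/(\gamma'+\alpha)^2,\,8\gamma/(\gamma+\alpha)^2\}$ for every $\ell_p$ distance. However, these bounds have the same order $1/\gamma$ as the bound that Chebyshev's inequality gives for replacing either LED by a Dirac mass. They leave open whether the true error is much smaller. We know of no published improvement of the order, and of no published lower bound.

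Motivated by this gap, we find the order of the worst-case error as $\gamma\to\infty$ in four settings. For fixed $d\ge3$, the order of $L^3$ is $\gamma^{-1-1/d}$ over the $\ell_p$ distances, and no better rate holds for all fixed norms. For fixed $d\ge2$, it is $\gamma^{-1-2/(3d+1)}$ over all $K$ with $\gamma'=\gamma$. It is $\gamma^{-1}$ when the dimension is free as well. In particular, no exponent better than that of \eqref{eq:source} is valid in all dimensions, even if the constant may depend on the dimension and on the norm. The lower bounds are the main contribution. The upper bounds adapt standard techniques.

\section{Spectral Analysis}

Let $A$ be the adjacency matrix of the RGG, let $\mathbf N(x_i)$ be the degree of $x_i$, and let $0<\alpha\le1$. Following \cite{source}, we consider the matrix
\begin{equation*}
\hat{\mathcal L}(\mathcal X_n)_{ij}=\delta_{ij}-\frac{A_{ij}+\alpha/n}{\sqrt{(\mathbf N(x_i)+\alpha)(\mathbf N(x_j)+\alpha)}}
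\end{equation*}
and its counterpart $\hat{\mathcal L}(\mathcal D_n)$ for the DGG. We write $F^X$ for the empirical spectral distribution function of a Hermitian matrix $X$. The L\'evy distance $L(F,G)$ is the infimum of the $\epsilon>0$ such that $F(x-\epsilon)-\epsilon\le G(x)\le F(x+\epsilon)+\epsilon$ for all $x$. By Lemma~\ref{lem:reduce} below, the limit in probability
\begin{equation*}
\Lambda(K)=\lim_{n\to\infty}L\big(F^{\hat{\mathcal L}(\mathcal X_n)},F^{\hat{\mathcal L}(\mathcal D_n)}\big)
\end{equation*}
exists and is deterministic. Thus $\mathbb P\{L^3>t\}$ tends to zero for $t>\Lambda^3(K)$ and to one for $t<\Lambda^3(K)$, so that $\Lambda^3(K)$ is the best possible right-hand side in \eqref{eq:source}.

A \emph{body} is the closed unit ball of some norm. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\alpha$. We write $u\asymp v$ for $cv\le u\le Cv$. We put $\gamma_*=\min(\gamma,\gamma')$, assume $\gamma_*\ge1$, and define
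\begin{equation*}
\lo(\gamma)=\hi(\gamma)=\gamma^{-1-1/d}\quad(d\ge3),\qquad
\underline\varepsilon_2(\gamma)=\frac{\gamma^{-3/2}}{\log^6\gamma},\qquad
\overline\varepsilon_2(\gamma)=\gamma^{-3/2}\log\gamma .
\end{equation*}
In Theorems~\ref{thm:lp} and~\ref{thm:fixed}, the bodies have bounded eccentricity, so that $\gamma'/\gamma\to1$.

\begin{theorem}\label{thm:lp}
Let $d\ge2$, and let $K_{p,\gamma}\subset\R^d$ be the $\ell_p$ ball of volume $\gamma$. There are constants $c,C$, depending only on $d$, such that for all sufficiently large $\gamma$,
\begin{equation*}
c\,\lo(\gamma)\le\sup_{1\le p\le\infty}\Lambda^3(K_{p,\gamma})\le C\,\hi(\gamma).
\end{equation*}
\end{theorem}

For $d\ge3$, the lower bound is attained with $p-1\asymp\gamma^{-(d+1)/(3d(d-1))}$, that is, by a cross-polytope with slightly bent facets. This distance depends on $\gamma$. The next theorem shows that fixing the distance in advance does not lead to a better general rate.

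\begin{theorem}\label{thm:fixed}
Let $d\ge2$. For a body $B\subset\R^d$, write $\gamma=|RB|$.
\begin{enumerate}
\item[(a)] For every $B$, we have $\Lambda^3(RB)\le C_B\,\hi(\gamma)$ for all large $R$.
\item[(b)] Let $d=3l-1$ with $l\ge2$, and let $B$ be the product of the Euclidean unit ball of $\R^{2l-1}$ and the cube $[-1,1]^l$. Then $\Lambda^3(RB)\asymp\gamma^{-1-1/d}$ for all large $R$.
\item[(c)] Let $\omega$ be any function with $\omega(\gamma)\to\infty$. The bodies $B$ for which
\begin{equation*}
\limsup_{R\to\infty}\ \omega(\gamma)\,\Lambda^3(RB)/\lo(\gamma)=\infty
\end{equation*}
contain a dense $G_\delta$ set in the Hausdorff metric.
\end{enumerate}
\end{theorem}

For example, the norm $\max\{(z_1^2+z_2^2+z_3^2)^{1/2},|z_4|,|z_5|\}$ on $\R^5$ gives $\Lambda\asymp\gamma^{-2/5}$. By (a) and (c), a generic norm in any dimension $d\ge2$ satisfies $\limsup\log\Lambda^3/\log\gamma=-1-1/d$.

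The constant in \eqref{eq:source} depends neither on the norm nor on the dimension. We now determine the cost of each kind of uniformity.

\begin{theorem}\label{thm:norms}
Let $d\ge2$. Every body $K\subset\R^d$ satisfies $\Lambda^3(K)\le C_d\,\gamma_*^{-1-2/(3d+1)}$. For every sufficiently large even integer $\gamma$, there is a body $K\subset\R^d$ with $|K|=\gamma'=\gamma$ and
\begin{equation*}
\Lambda^3(K)\ge c_d\,\gamma^{-1-2/(3d+1)}.
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:all}
As $\gamma_*\to\infty$, we have $\Lambda^3(K)\le(1+o(1))/\gamma_*$, uniformly over all $d\ge1$ and all bodies $K\subset\R^d$. There is a sequence of bodies of growing dimension, with $\gamma=\gamma'\ge2d$, for which
\begin{equation*}
\Lambda^3(K)\ge\frac1{16\gamma}.
\end{equation*}
\end{theorem}

Hence, as a bound for all dimensions and all norms with $\gamma'=\gamma$, inequality \eqref{eq:source} is optimal up to its constant. A variant of the example shows that \eqref{eq:source} does not extend to all norms when $\gamma'$ is much larger than $\gamma$; see Appendix~\ref{app:all}.

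We now state the lemmas behind the lower bounds. Let $e(t)=e^{2\pi it}$ and $\Theta=[-\frac12,\frac12]^d$. For a body $K$ and a finite set $Y\subset\Z^d$, define
\begin{align*}
\ft K(\xi)&=\int_Ke(-\xi\cdot z)\,dz, & \V_K(s)&=\big|\{\xi\in\R^d:|\ft K(\xi)|>s\}\big|,\\
\ft Y(\theta)&=\sum_{z\in Y}e(-\theta\cdot z), & \V_Y(s)&=\big|\{\theta\in\Theta:|\ft Y(\theta)|>s\}\big|.
\end{align*}
Let $\mu_K$ be the LED of $A/\gamma$, which exists by \cite[Theorem 2 and Lemma 7]{bordenave}. Let $\nu_K$ be the law of $\ft S(\theta)/\#S$ for $\theta$ uniform in $\Theta$. The first lemma removes the normalization by the degrees.

\begin{lemma}\label{lem:reduce}
The limit $\Lambda(K)$ exists, and $|\Lambda(K)-L(\mu_K,\nu_K)|\le C\gamma_*^{-2/3}$ with an absolute constant $C$.
\end{lemma}

This error is of smaller order than every bound on $\Lambda$ in Theorems~\ref{thm:lp}--\ref{thm:all}. It is therefore enough to prove the theorems for $L(\mu_K,\nu_K)$. The second lemma reduces a lower bound to a comparison of level sets.

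\begin{lemma}\label{lem:criterion}
Suppose that $\#S\ge\gamma/2$, that $s>0$, and that $0<m\le10^{-5}\min(1,s^2/\gamma)$. If
\begin{equation*}
\V_K(s)\ge2m\qquad\text{and}\qquad\V_S(s/32)\le m/4,
\end{equation*}
then $L(\mu_K,\nu_K)\ge\frac1{16}\min(s/\gamma,m)$.
\end{lemma}

We separate the two level sets by aliasing. A slightly curved facet makes $\ft K$ large on a long, thin cone of frequencies around its normal. The RGG has eigenvalues corresponding to the whole cone. The DGG sees frequencies only modulo $\Z^d$. If the normal is an integer vector, the cone wraps onto itself and most of its volume is lost.

To make this precise, write points as $(x,y)\in\R^{d-1}\times\R$. Fix a constant $C_1$, an open ball $U\subset\R^{d-1}$, and a family $\mathcal H$ of smooth functions on $U$. Assume that the derivatives of each order are uniformly bounded over $\mathcal H$, and that all Hessians are at most $-C_1^{-1}I$. We say that $K$ has an \emph{$(R,b,M)$-cap} if the following two conditions hold.
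\begin{itemize}
\item The projection of $K$ on the $x$-space lies in $[-C_1R,C_1R]^{d-1}$.
\item There are an affine function $g$ and $h\in\mathcal H$ such that, for each $x\in RU$, the interval $\{y:(x,y)\in K\}$ has length at least $1/M$ and upper endpoint $H(x)=g(x)+b\,h(x/R)$.
\end{itemize}

\begin{lemma}\label{lem:cap}
Let $d\ge2$, and let $K$ have an $(R,b,M)$-cap with $bM\ge1$. Put $J=(bM)^{(d-1)/2}$ and $v=R^{d-1}/M$. There is $c_1=c_1(C_1,U,\mathcal H)>0$ such that $\V_K(s)\ge2m$ for
\begin{equation}\label{eq:sm}
s=c_1v/J,\qquad m=c_1J^2/v .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:bent}
Let $d\ge2$, and let the body $P\subset\R^d$ be a polytope whose facets have rational normals. Put
\begin{equation}\label{eq:b}
b=R^{\frac{2(d-2)}{3(d-1)}}\quad(d\ge3),\qquad b=\log^4R\quad(d=2).
\end{equation}
Suppose that $K$ has an $(R,b,1)$-cap and that $(R-C_1b)P\subset K\subset(R+C_1b)P$. Then $L^3(\mu_K,\nu_K)\ge c\,\lo(\gamma)$ for $R\ge R_0$, where $c$ and $R_0$ depend only on $P,C_1,U,\mathcal H$.
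\end{lemma}

All proofs are given in the appendices.

\section{Numerical Evaluation}

Table~\ref{tab} evaluates the exponents proved above; no simulation is involved. The bound \eqref{eq:source} corresponds to the exponent $1/3$. The possible gain in the exponent is $1/(3d)$ for the $\ell_p$ distances and $2/(9d+3)$ for arbitrary norms.

\begin{table}[h]
\centering
\caption{The exponent $\kappa$ for which the worst-case L\'evy distance has order $\gamma^{-\kappa}$. The starred entry holds up to logarithmic factors.}
\label{tab}
\begin{tabular}{lcccccc}
\hline
 & $\kappa$ & $d=2$ & $d=3$ & $d=5$ & $d=8$ & $d=20$\\
\hline
$\ell_p$ distances & $(d+1)/(3d)$ & $0.500^*$ & $0.444$ & $0.400$ & $0.375$ & $0.350$\\
all norms with $\gamma'=\gamma$ & $(d+1)/(3d+1)$ & $0.429$ & $0.400$ & $0.375$ & $0.360$ & $0.344$\\
\hline
\end{tabular}
\end{table}

These are worst-case values, and a particular norm may do better. We have not determined the order for $d=1$, the power of the logarithm for $d=2$, or the exact constant in Theorem~\ref{thm:all}.

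\appendices

\section{Proof of Lemma \ref{lem:reduce}}

For Hermitian $n\times n$ matrices, we use the standard inequalities \cite{bai}
\begin{equation}\label{eq:bai}
L^3(F^X,F^{X'})\le\frac1n\|X-X'\|_F^2,\qquad L(F^X,F^{X'})\le\frac1n\operatorname{rank}(X-X'),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

Let $T_{ij}=A_{ij}/\sqrt{(\mathbf N(x_i)+\alpha)(\mathbf N(x_j)+\alpha)}$. Then $\|T\|\le1$, and $I-\hat{\mathcal L}(\mathcal X_n)-T$ has rank one. The entry $(T^k)_{ii}$ is a bounded function of the configuration in the window $x_i+(k+1)K$. The other nodes in the windows around $x_1$ and $x_2$ converge jointly, in total variation, to two independent Poisson processes. Hence $n^{-1}\operatorname{tr}T^k$ converges in mean square to a constant, and $T$ has a deterministic LED.

Given that $x_i$ and $x_j$ are adjacent, $\mathbf N(x_i)+\alpha$ converges in law to $W=\mathrm{Poisson}(\gamma)+1+\alpha$. A geometric mean lies between its two terms, so
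\begin{equation*}
\limsup_{n\to\infty}\frac1n\E\|T-A/\gamma\|_F^2\le2\gamma\,\E\Big(\frac1W-\frac1\gamma\Big)^2
\le\frac2\gamma\big(\E(W-\gamma)^4\,\E W^{-4}\big)^{1/2}\le\frac C{\gamma^2}.
\end{equation*}
Here we used $\E(W-\gamma)^4\le C\gamma^2$ and $\E W^{-4}\le24\gamma^{-4}$. By \eqref{eq:bai}, the LED of $T$ is within $C\gamma^{-2/3}$ of $\mu_K$.

The DGG is diagonalized by the characters of $\mathcal D_n$. The LED of $I-\hat{\mathcal L}(\mathcal D_n)$ is therefore the law of $(\ft S(\theta)-1)/(\gamma'+\alpha)$, which differs from $\ft S(\theta)/\#S$ by at most $2/\gamma'$. Finally, the reflection $x\mapsto1-x$ preserves the L\'evy distance. \qed

\section{Proof of Lemma \ref{lem:criterion}}

We test $A$ on plane waves, which were proposed as approximate eigenvectors in \cite{mpz}. Put $f=\ft K/\gamma$ and $t=s/\gamma$. The function $f$ is real, even and continuous. For one sign $\sigma$, the open set $\{\sigma f>t\}$ has measure at least $m$. It therefore contains a set $\Xi\subset N^{-1}\Z^d$ of $q\le mn$ points, with $q/n\to m$. Let $V$ be the $n\times q$ matrix with entries $V_{j\xi}=n^{-1/2}e(\xi\cdot x_j)$, and let $Q=V^*AV/\gamma$. Then
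\begin{equation*}
Q_{\xi\zeta}=\frac1{n\gamma}\sum_{i\ne j}\chi_{ij},\qquad \chi_{ij}=1_K(x_i-x_j)\,e(\zeta\cdot x_j-\xi\cdot x_i).
\end{equation*}
For large $N$, we have $\E|\chi_{ij}|^2=\gamma/n$ and
\begin{equation*}
\E[\chi_{ij}\mid x_i]=\frac\gamma nf(\zeta)\,e((\zeta-\xi)\cdot x_i),\qquad
\E[\chi_{ij}\mid x_j]=\frac\gamma nf(\xi)\,e((\zeta-\xi)\cdot x_j).
\end{equation*}
Two terms with disjoint indices are independent. If they share exactly one index, their covariance equals that of their conditional expectations given the shared node. At most $2n^2$ ordered pairs of terms share both indices. Consequently,
\begin{equation}\label{eq:var}
\E Q_{\xi\zeta}=\Big(1-\frac1n\Big)f(\xi)\delta_{\xi\zeta},\qquad
\operatorname{Var}Q_{\xi\zeta}\le\frac{(|f(\xi)|+|f(\zeta)|)^2+2/\gamma}{n}.
\end{equation}

Let $\Phi=\operatorname{diag}(|f(\xi)|)_{\xi\in\Xi}$ and $Z=\sigma\Phi^{-1/2}Q\Phi^{-1/2}-(1-1/n)I$. By Parseval's identity on the torus, $\sum_{\xi\in\Xi}f(\xi)^2\le n/\gamma$, and so $\sum_{\xi\in\Xi}|f(\xi)|\le\sqrt{qn/\gamma}$. Since $|f|>t$ on $\Xi$, it follows from \eqref{eq:var} that
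\begin{equation*}
\E\|Z\|_F^2\le\frac1n\sum_{\xi,\zeta\in\Xi}\Big(\frac{2|f(\xi)|}{t}+2+\frac2{\gamma t^2}\Big)
\le q\Big(2\sqrt{\frac m{\gamma t^2}}+2m+\frac{2m}{\gamma t^2}\Big)\le\frac q{64}.
\end{equation*}

At most $16\|Z\|_F^2$ eigenvalues of $Z$ lie below $-1/4$. For $n\ge4$, there is thus a subspace of $\mathbb C^q$, of codimension at most $16\|Z\|_F^2$, on which
\begin{equation*}
\sigma u^*Qu\ge\tfrac12u^*\Phi u\ge\tfrac t2|u|^2 .
\end{equation*}
Since $\operatorname{tr}V^*V=q$, we also have $|Vu|^2\le4|u|^2$ on a subspace of codimension at most $q/4$. The intersection of the two subspaces has expected dimension at least $q/2$. On this intersection, $V$ is injective and $\sigma(Vu)^*(A/\gamma)(Vu)\ge\frac t8|Vu|^2$. By the min--max principle, the expected number of eigenvalues of $\sigma A/\gamma$ in the closed set $[t/8,\infty)$ is at least $q/2$. Letting $n\to\infty$ gives
\begin{equation*}
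\mu_K\{x:\sigma x\ge t/8\}\ge m/2 .
\end{equation*}
On the other hand, $\#S\ge\gamma/2$ gives $\nu_K\{|x|>t/16\}\le\V_S(s/32)\le m/4$. These two inequalities force $L(\mu_K,\nu_K)\ge\min(t/16,m/4)$. \qed

\section{Proof of Lemma \ref{lem:cap}}

The map $(x,y)\mapsto(x,y-g(x))$ preserves convexity and does not change $\V_K$. Symmetry is not used in this proof, so we may take $g=0$. Fix a real $\psi\in C_c^\infty(U)$ with $\int\psi=1$, and put
\begin{equation*}
\mathcal I(\zeta,\tau)=\int\psi(x)\,e(-\zeta\cdot x-\tau h(x))\,dx .
\end{equation*}
We need the classical estimates \cite[Ch.~VIII]{stein}
\begin{equation}\label{eq:phase}
|\mathcal I(\zeta,\tau)|\le C(1+|\tau|)^{-(d-1)/2},\qquad
\int|\mathcal I(\zeta,\tau)|\,d\zeta\le C(1+|\tau|)^{(d-1)/2}.
\end{equation}
We recall their proof to show that they are uniform over $\mathcal H$. We have
\begin{equation*}
|\mathcal I|^2\le\int\Big|\int\psi(x+z)\psi(x)\,e\big(-\tau(h(x+z)-h(x))\big)\,dx\Big|\,dz .
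\end{equation*}
The function $x\mapsto(h(x+z)-h(x))/|z|$ has uniformly bounded derivatives, and its derivative in the direction $z/|z|$ is at most $-1/C_1$. Integrating by parts $d$ times bounds the inner integral by $C(1+|\tau||z|)^{-d}$. Integration over the bounded range of $z\in\R^{d-1}$ gives the first estimate. For $|\zeta|\ge C(1+|\tau|)$, integration by parts gives $|\mathcal I|\le C|\zeta|^{-d}$, and the second estimate follows.

Next, fix a real $w_0\in C_c^\infty(-1,1)$ with $w_0^{(d-1)}(0)=1$, and let $w=w_0^{(d)}$. Then $\int_{-1}^0w=1$, and $\widehat w$ is a Schwartz function that vanishes to order at least $d$ at the origin. Define
\begin{equation*}
\varphi(x,y)=\psi(x/R)\,w\big(M(y-H(x))\big),\qquad u(x,y)=1_K(x,y)-1_K(x,y+1/M).
\end{equation*}
We have $\widehat\varphi(\xi,\eta)=v\,\widehat w(\eta/M)\,\mathcal I(R\xi,b\eta)$. By \eqref{eq:phase} and $bM\ge1$,
\begin{equation*}
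\|\widehat\varphi\|_\infty\le Cv/J,\qquad\|\widehat\varphi\|_1\le CJ .
\end{equation*}
Also $|\widehat u|\le2|\ft K|$. Each vertical line meets $K$ in an interval, so $\|u\|_2^2\le Cv$. On the support of $\varphi$, the function $u$ is the indicator of $\{y\le H(x)\}$, whence $\int u\varphi=v$. We apply Plancherel's identity and split the frequencies according to whether $|\ft K|\le s$:
\begin{equation*}
v\le2s\|\widehat\varphi\|_1+\|\widehat\varphi\|_\infty\,\V_K(s)^{1/2}\,\|u\|_2
\le CsJ+Cv^{3/2}J^{-1}\V_K(s)^{1/2}.
\end{equation*}
For $s=c_1v/J$ with $c_1$ small, the first term is at most $v/2$. Hence $\V_K(s)\ge J^2/(4C^2v)$, which is at least $2m$ if $c_1$ is small enough. \qed

\section{Proof of Lemma \ref{lem:bent}}

We use two facts about lattice sums. The first is Belinsky's bound on Lebesgue constants \cite[Theorems A and 4.1]{kl}: for a fixed convex polytope $P\subset\R^d$ and $R\ge2$,
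\begin{equation}\label{eq:belinsky}
\int_\Theta|\ft{RP\cap\Z^d}|\le C_P\log^dR .
\end{equation}
(Bodies close to polytopes are a known source of examples in that theory; see \cite[Sec.~5]{liflyand}.) For the second, let $Y$ be the set of lattice points of a bounded convex set, and let $\pi_i(Y)$ be the number of lines parallel to the $i$th axis that meet $Y$. Each such line meets $Y$ in consecutive lattice points, whose exponential sum has modulus at most $1/(2|\theta_i|)$. Parseval's identity in the other variables gives
\begin{equation}\label{eq:lines}
\int_{\{\theta\in\Theta:\,|\theta_i|>u\}}|\ft Y|^2\le\frac{\pi_i(Y)}{2u},\qquad u>0 .
\end{equation}

Let $M\ge1$ be a constant to be chosen. The body $K$ has an $(R,b,M)$-cap, so $\V_K(s)\ge2m$ with $s,m$ as in \eqref{eq:sm}. We claim that, for large $R$,
\begin{equation}\label{eq:claim}
\V_S(s/32)\le CM^{-1/d}m,
\end{equation}
where $C$ does not depend on $M$.

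Write $P=\{z:a_j\cdot z\le\rho_j,\ 1\le j\le r\}$ with primitive integer vectors $a_j$, and put $R'=R-C_1b$. Let $S_0=R'P\cap\Z^d$. For $j\ge1$, let $S_j$ consist of the $z\in S$ for which $j$ is the first index with $a_j\cdot z>R'\rho_j$. These sets partition $S$. With $s'=s/(32(r+1))$, we therefore have $\V_S(s/32)\le\sum_{j=0}^r\V_{S_j}(s')$.

For large $R$, \eqref{eq:b} gives $b^{(d-1)/2}\ge\log^dR$. By \eqref{eq:belinsky} and Markov's inequality,
\begin{equation*}
\V_{S_0}(s')\le\frac{C\log^dR}{s}\le\frac{C\log^dR}{J}\,m\le CM^{-(d-1)/2}m\le CM^{-1/d}m .
\end{equation*}

For $j\ge1$, apply a map in $GL_d(\Z)$ whose last coordinate is $a_j\cdot z$. This does not change $\V_{S_j}$. The set $S_j$ now consists of the lattice points of a convex set inside a box whose first $d-1$ sides are at most $CR$ and whose last side is at most $Cb$. Hence $\pi_i(S_j)\le CbR^{d-2}$ for $i<d$. We use \eqref{eq:lines} and Chebyshev's inequality outside the region $\{|\theta_i|\le u\text{ for all }i<d\}$, and obtain
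\begin{equation*}
\V_{S_j}(s')\le(2u)^{d-1}+\frac{CbR^{d-2}}{us^2}.
\end{equation*}
For $u=bM^{1+1/d}/R$, both terms are at most $CM^{-1/d}J^2/v$. This proves \eqref{eq:claim}.

Now fix $M$ so that the right-hand side of \eqref{eq:claim} is at most $m/4$. Since $b=o(R)$, we have $\#S\sim\gamma\sim|P|R^d$. Thus
\begin{equation*}
s/\gamma\asymp R^{-1}b^{-(d-1)/2},\qquad m\asymp(b/R)^{d-1}.
\end{equation*}
For $d\ge3$, both quantities have order $R^{-(d+1)/3}$, and $s^2/\gamma\asymp R^{(d-2)/3}$. For $d=2$, we have $s/\gamma\asymp R^{-1}\log^{-2}R$, $m\asymp R^{-1}\log^4R$ and $s^2/\gamma\asymp\log^{-4}R$. In both cases $m=o(\min(1,s^2/\gamma))$, and Lemma~\ref{lem:criterion} gives the result. \qed

\section{Proofs of Theorems \ref{thm:lp} and \ref{thm:fixed}}

\subsection{Upper bounds}

Let $K=RB$. The constants in this subsection depend only on $d$ and on the radii of two Euclidean balls, centered at the origin, between which $B$ lies. In particular, they are uniform over the $\ell_p$ balls. We follow the matching approach of \cite{rai}, but use a partial dyadic matching, in the spirit of \cite{akt}, in place of a bottleneck matching.

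Since the limits exist, we may let $N$ run over powers of two. Let $2^k\le R<2^{k+1}$. At stage $j=0,\dots,k$, in each half-open dyadic cube of side $2^j$, pair as many unmatched random nodes with unmatched grid nodes as possible. Such a cube contains $2^{jd}$ grid nodes. Its number of random nodes has mean $2^{jd}$ and variance at most $2^{jd}$. The expected number of random nodes left unmatched after stage $j$ is therefore at most $n2^{-jd/2}$, and the expected number matched at stage $j$ is at most $Cn2^{-jd/2}$.

Label the grid nodes $z_i$ so that matched nodes have the same index, and let $A'$ be the adjacency matrix of the DGG. Let $A_0,A_0'$ be obtained from $A,A'$ by setting the rows and columns of unmatched indices to zero. By the rank inequality in \eqref{eq:bai}, this costs at most $CR^{-d/2}\le CR^{-(d+1)/3}$ in expected L\'evy distance.

Suppose that $i$ is matched at stage $j$, that $i'$ is matched no later, and that $A_{ii'}\ne A'_{ii'}$. Then $z_i-z_{i'}$ lies within Euclidean distance $2^{j+1}\sqrt d$ of $\partial K$. By a comparison of volumes, at most $C2^jR^{d-1}$ lattice vectors do so. Hence
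\begin{equation*}
\frac1{n\gamma^2}\E\|A_0-A_0'\|_F^2\le CR^{-d-1}\sum_{j=0}^k2^{j(1-d/2)}\le C\,\hi(\gamma).
\end{equation*}
Finally, $\nu_K$ is the LED of $(A'+I)/\#S$, and $|\#S-\gamma|\le CR^{d-1}$. This gives
\begin{equation*}
\frac1n\Big\|\frac{A'}\gamma-\frac{A'+I}{\#S}\Big\|_F^2\le C(R^{-d-2}+R^{-2d})\le C\,\hi(\gamma).
\end{equation*}
By \eqref{eq:bai} and the triangle inequality, $L^3(\mu_K,\nu_K)\le C\,\hi(\gamma)$. This proves Theorem~\ref{thm:fixed}(a) and the upper bound in Theorem~\ref{thm:lp}.

\subsection{Lower bound in Theorem \ref{thm:lp}}

Take $b$ from \eqref{eq:b}, put $\beta=b/R$, and let $K$ be the $\ell_{1+\beta}$ ball of radius $R$. Its volume is continuous in $R$ and tends to infinity, so it takes every large value $\gamma$. Let $P$ be the $\ell_1$ unit ball. By H\"older's inequality,
\begin{equation*}
RP\subset K\subset d^\beta RP\subset(R+Cb)P .
\end{equation*}
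Let $U$ be a small ball around $(1/d,\dots,1/d)\in\R^{d-1}$. Over $RU$, the upper boundary of $K$ is $y=R\,G(x/R,\beta)$, where
\begin{equation*}
G(x,\beta)=\Big(1-\sum_{i<d}x_i^{1+\beta}\Big)^{1/(1+\beta)}=1-\sum_{i<d}x_i+\beta h_\beta(x).
\end{equation*}
The function $h_\beta(x)=\int_0^1(\partial_\beta G)(x,\tau\beta)\,d\tau$ is jointly smooth near $\overline U\times\{0\}$. Differentiation gives
\begin{equation*}
h_0(x)=-\sum_{i=1}^dx_i\log x_i,\qquad\text{where }x_d=1-\sum_{i<d}x_i .
\end{equation*}
The Hessian of $h_0$ is at most $-I$. For small $\beta_0$, the family $\mathcal H=\{h_\beta:0\le\beta\le\beta_0\}$ therefore satisfies the conditions in the definition of a cap. The vertical chords of $K$ over $RU$ have length of order $R$. Thus $K$ has an $(R,b,1)$-cap for large $R$, and Lemma~\ref{lem:bent} applies. \qed

\subsection{Theorem \ref{thm:fixed}(b)}

The upper bound is part (a). Put $k=2l-1$, and let $D$ be the Euclidean ball of radius $R$ in $\R^k$. The standard Bessel asymptotics give, for $|\xi|\ge1$,
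\begin{equation*}
\ft D(\xi)=\pi^{-1}R^{l-1}|\xi|^{-l}\big(\cos(2\pi R|\xi|-\pi l/2)+O(1/R)\big).
\end{equation*}
The transform of $[-R,R]^l$ is at least $R^l$ on $[-\frac1{4R},\frac1{4R}]^l$. For $M\ge1$ and large $R$, the cosine has modulus at least $1/2$ on a fixed proportion of the shell $M\le|\xi|\le2M$. Hence $\V_K(s)\ge2m$ with
\begin{equation*}
s=cR^{2l-1}M^{-l},\qquad m=cM^kR^{-l},
\end{equation*}
where $c$ does not depend on $M$.

Let $q=5/4$, so that $k-ql\ge1/2$. By \eqref{eq:lines} in dimension $k$ and H\"older's inequality,
\begin{equation*}
\int_{u<\|\theta\|_\infty\le2u}|\ft{D\cap\Z^k}|^q\le Cu^{k(1-q/2)}\big(R^{k-1}/u\big)^{q/2}=Cu^{k-ql}R^{q(l-1)} .
\end{equation*}
The sum over $u=\frac14,\frac18,\dots$ is at most $CR^{q(l-1)}$. Each of the other $l$ factors of $\ft S$ is bounded by $\min(2R+1,1/(2|\theta_i|))$, so its $q$th power has integral at most $CR^{q-1}$. Therefore $\int_\Theta|\ft S|^q\le CR^{q(2l-1)-l}$, and
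\begin{equation*}
\V_S(s/32)\le CM^{ql}R^{-l}\le CM^{-1/2}m .
\end{equation*}
Fix $M$ so that this is at most $m/4$. Then $s/\gamma\asymp m\asymp R^{-l}$, while $s^2/\gamma\asymp R^{l-1}$ and $\#S\sim\gamma$. Lemma~\ref{lem:criterion} gives $L^3(\mu_K,\nu_K)\ge cR^{-3l}=cR^{-d-1}$. \qed

\subsection{Theorem \ref{thm:fixed}(c)}

The bodies in $\R^d$ form a locally compact space in the Hausdorff metric, so Baire's theorem applies. Let $\mathcal U_j$ be the set of $B$ such that $\omega(\gamma)\Lambda^3(RB)>j\,\lo(\gamma)$ for some $R\ge j$. It suffices to show that each $\mathcal U_j$ has dense interior. Symmetric polytopes with rational normals are dense, so we fix such a polytope $P$ and find interior points of $\mathcal U_j$ arbitrarily close to it.

Choose a facet on the upper boundary of $P$, lying in a hyperplane $y=g(x)$, and note that $g(0)>0$. Let $U$ be a ball whose closure lies in the interior of the projection of this facet. With $b$ as in \eqref{eq:b} and $\beta=b/R$, define
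\begin{equation*}
B_R=\{(x,y)\in P:\ y\le g(x)-\beta|x|^2,\ -y\le g(-x)-\beta|x|^2\}.
\end{equation*}
This is a body, and $(1-C\beta)P\subset B_R\subset P$ for large $R$. Moreover, $K=RB_R$ has an $(R,b,1)$-cap with $h(x)=-|x|^2$. By Lemma~\ref{lem:bent}, $L^3(\mu_K,\nu_K)\ge c_P\,\lo(|K|)$ for all large $R$.

Fix such an $R$, and let $\tilde K$ be a body with $K\subset\tilde K\subset(1+\delta)K$. For small $\delta$, the two bodies contain the same lattice points, so $\nu_{\tilde K}=\nu_K$. Building the two RGGs on the same nodes and using \eqref{eq:bai}, we get
\begin{equation*}
L^3(\mu_K,\mu_{\tilde K})\le\big\|\,1_K/|K|-1_{\tilde K}/|\tilde K|\,\big\|_2^2 ,
\end{equation*}
which tends to zero with $\delta$, uniformly in $\tilde K$. By Lemma~\ref{lem:reduce}, for $\delta=\delta(R)$ small enough, all these bodies satisfy $\Lambda^3(\tilde K)\ge c_P'\,\lo(|\tilde K|)$, where $c_P'$ does not depend on $R$. Since $\omega\to\infty$, for large $R$ all the bodies $\tilde K/R$ belong to $\mathcal U_j$. They include a neighborhood of $(1+\delta/2)B_R$, which tends to $P$ as $R\to\infty$ and $\delta\to0$. \qed

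\section{Proof of Theorem \ref{thm:norms}}

\subsection{Upper bound}

We approximate the kernel by one that is piecewise constant in one variable, a classical way of bounding singular values \cite{bs}. For a Hermitian matrix $X$ and any matrix $\tilde X$, Weyl's inequality for singular values gives
\begin{equation}\label{eq:weyl}
\#\{\text{eigenvalues of $X$ outside }[-t,t]\}\le\operatorname{rank}\tilde X+t^{-2}\|X-\tilde X\|_F^2 .
\end{equation}
Let $0<\delta\le1$. All constants below depend only on $d$.

For the RGG, take a maximal set $\mathcal N$ in the torus such that the sets $z+\frac\delta2K$, $z\in\mathcal N$, are disjoint. Then $\#\mathcal N\le(2/\delta)^dn/\gamma$. By maximality, each $x$ can be assigned a point $\bar x\in\mathcal N$ with $x-\bar x\in\delta K$. The matrix $(1_K(\bar x_i-x_j))_{i,j}$ has rank at most $\#\mathcal N$. For $w\in\delta K$, we have $(1-\delta)K\subset K\cap(K+w)$, so $|K\triangle(K+w)|\le2d\delta\gamma$. Each row of this matrix therefore differs from the corresponding row of $A$ in at most $1+2d\delta\gamma$ entries in expectation.

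For the DGG, note that $aK$ is covered by at most $(1+4a/a')^d$ translates of $\frac{a'}2K$, for any $a,a'>0$. Differences of points in one translate lie in $a'K$. Hence
\begin{equation}\label{eq:doubling}
\#(aK\cap\Z^d)\le(1+4a/a')^d\,\#(a'K\cap\Z^d).
\end{equation}
Take a maximal set $\mathcal N\subset\mathcal D_n$ such that the sets $z+(\frac\delta2K\cap\Z^d)$ are disjoint. By \eqref{eq:doubling}, $\#\mathcal N\le C\delta^{-d}n/\#S$. Each grid node differs from a point of $\mathcal N$ by some $w\in\delta K\cap\Z^d$. If $w\ne0$, convexity shows that $\#(S\setminus(S+w))$ is the number of cosets of $\Z w$ that meet $S$. Each of these cosets has at least $1/\delta$ points in $2K$. By \eqref{eq:doubling} again, $\#(S\triangle(S+w))\le C\delta\,\#S$. Thus $A'+I$ differs from a $0$--$1$ matrix of rank at most $\#\mathcal N$ in at most $C\delta\,\#S$ entries per row.

Applying \eqref{eq:weyl} to $A/\gamma$ and to $(A'+I)/\#S$, and letting $n\to\infty$, we get
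\begin{equation*}
\mu_K\{|x|>t\}+\nu_K\{|x|>t\}\le\frac C{\gamma_*}\Big(\delta^{-d}+\frac{\delta+1/\gamma_*}{t^2}\Big).
\end{equation*}
For $\delta=\gamma_*^{-2/(3d+1)}$ and $t=\gamma_*^{-(d+1)/(3d+1)}$, the right-hand side is at most $Ct$. Both measures are then within L\'evy distance $Ct$ of the Dirac mass at zero, and $t^3=\gamma_*^{-1-2/(3d+1)}$.

\subsection{Lower bound}

Let $\gamma$ be a large even integer. Define $a\in(0,1)$ by $(2a)^{d-1}=3d/(2d+1)$, and put
\begin{equation*}
K=\Big\{(x,y):\ \|x\|_\infty\le a,\ |y|\le\frac\gamma2\Big(1-\frac{|x|^2}{da^2}\Big)\Big\}.
\end{equation*}
Its volume is $(2a)^{d-1}\gamma\,(1-\frac{d-1}{3d})=\gamma$. Its lattice points are the points $(0,y)$ with $y\in\Z$ and $|y|\le\gamma/2$, so $\gamma'=\gamma$.

Put $\lambda=\gamma^{2/(3d+1)}$ and $M=\lambda/\gamma$. All vertical chords of $K$ have length at least $\gamma/d\ge1/M$. Thus $K$ has a $(1,\gamma,M)$-cap with $h(x)=-|x|^2/(2da^2)$. Lemma~\ref{lem:cap} gives $\V_K(s)\ge2m$ with
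\begin{equation*}
s/\gamma=c_1\lambda^{-(d+1)/2},\qquad m=c_1\lambda^d/\gamma .
\end{equation*}
Both quantities equal $c_1\gamma^{-(d+1)/(3d+1)}$. In particular, $m\to0$ and $s^2/\gamma\to\infty$. Since $|\ft S(\theta)|\le1/(2|\theta_d|)$, we have $\V_S(s/32)\le32/s$. This is at most $m/4$ for large $\gamma$, because $sm=c_1^2\lambda^{(d-1)/2}\to\infty$. Lemma~\ref{lem:criterion} completes the proof. \qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

\subsection{Upper bound}

The measures $\mu_K$ and $\nu_K$ have second moments at most $1/\gamma_*$. Let $F,G$ be their distribution functions, in either order. Fix $0<\eta<1/2$ and put $\epsilon=\gamma_*^{-1/3}/(1-\eta)$. Chebyshev's inequality gives the following three bounds.
\begin{itemize}
\item If $x\le\eta\epsilon$, then $F(x-\epsilon)\le\gamma_*^{-1/3}\le\epsilon$.
\item If $x\ge(1-\eta)\epsilon$, then $G(x)\ge1-\gamma_*^{-1/3}\ge1-\epsilon$.
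\item Otherwise, $F(x-\epsilon)$ and $1-G(x)$ are at most $\eta^{-2}\gamma_*^{-1/3}$, which is at most $1/2$ once $\gamma_*\ge8\eta^{-6}$.
\end{itemize}
In each case $F(x-\epsilon)-\epsilon\le G(x)$. Hence $L(\mu_K,\nu_K)\le\epsilon$ for $\gamma_*\ge8\eta^{-6}$, and $\eta$ is arbitrary.

\subsection{Lower bound}

Let $l$ be a large odd integer, $k=32l^2$ and $d=k+1$. Let $B_p^k$ be the $\ell_p$ unit ball of $\R^k$, with $1\le p<\infty$, and put
\begin{equation*}
K=B_p^k\times[-l/2,l/2].
\end{equation*}
For every such $p$, the lattice points of $B_p^k$ are the origin and the $2k$ signed coordinate vectors. Hence $\gamma'=(2k+1)l-1\ge64l^3$. As $p$ grows, $|B_p^k|$ increases continuously from $2^k/k!$ towards $2^k$. We can therefore choose $p$ so that $\gamma=\gamma'$, and then $\gamma\ge2d$.

The measure $\nu_K$ is the law of the product of two independent factors,
\begin{equation*}
\frac{1+2\sum_{i\le k}\cos2\pi\theta_i}{2k+1}\cdot\frac{\sin\pi l\theta_d}{l\sin\pi\theta_d}.
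\end{equation*}
The sum $2\sum_{i\le k}\cos2\pi\theta_i$ has mean zero and standard deviation $8l$. By the central limit theorem, it exceeds $8l$ with probability at least $0.158$ for large $l$. The first factor is then at least $1/(8l)$. When $|\theta_d|\le1/(3l)$, which has probability $2/(3l)$, the second factor is at least $3\sqrt3/(2\pi)>0.826$. Thus $\nu_K[0.103/l,\infty)\ge0.103/l$. Writing $\delta_0$ for the Dirac mass at zero, we obtain
\begin{equation*}
L(\nu_K,\delta_0)\ge0.103/l .
\end{equation*}

For the RGG, counting closed walks of length four gives
\begin{equation*}
\lim_{n\to\infty}\frac1n\E\operatorname{tr}A^4=\gamma+2\gamma^2+\int_{\R^d}|\ft K|^4 .
\end{equation*}
The sharp Hausdorff--Young inequality \cite{beckner} states that $\|\widehat f\|_4^4\le(4/\sqrt{27})^d\|f\|_{4/3}^4$ on $\R^d$. The integral is therefore at most $(4/\sqrt{27})^d\gamma^3$, which tends to zero as $l\to\infty$. Hence $\int x^4\,d\mu_K\le3\gamma^{-2}$, and Markov's inequality gives
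\begin{equation*}
L(\mu_K,\delta_0)\le(3\gamma^{-2})^{1/5}=O(l^{-6/5}).
\end{equation*}
By the triangle inequality and Lemma~\ref{lem:reduce}, $\Lambda(K)\ge0.1/l$ for large $l$. It follows that $\gamma'\Lambda^3(K)\ge0.064>1/16$. \qed

If we choose $p$ so that $\gamma=\gamma'/200$ instead, the argument is unchanged, and $\gamma\ge2d$ still holds for large $l$. Then $\Lambda^3(K)>1/(16\gamma')$, whereas the right-hand side of \eqref{eq:source} is at most $1/(25\gamma')$. This is the variant mentioned after Theorem~\ref{thm:all}. It does not conflict with the bound in \cite[Lemma 2]{dimension}.

\end{document}
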